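\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=1.15in,vmargin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Exa}[thm]{Example}
\newtheorem{as}{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hK}{\widehat K}
\newcommand{\hN}{\widehat{\mathcal N}}
\newcommand{\fr}{f_\rho}

\begin{document}
\title{Optimal Generalization Rates for\\ Doubly Stochastic Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic algorithms estimate a kernel gradient by pairing a random sample with a random feature. For least-squares regression with $T$ samples, source exponent $\zeta$ and capacity exponent $\gamma$, Lin and Rosasco proved the rate $T^{-2\zeta/(2\zeta+\gamma+1)}\ln T$ and asked for an improvement. We determine the optimal rate, up to constants, for all $\zeta>0$ and $\gamma\in[0,1]$. With $T$ samples and $W$ doubly stochastic gradients, it is
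\[
T^{-2\zeta/\alpha}+W^{-2\zeta/(2\zeta+\gamma+1)},
\]
where $\alpha=2\zeta+1$ under their assumptions, and $\alpha=\max(2\zeta+\gamma,1)$ if the conditional variance is bounded. A single-pass mini-batch algorithm attains this rate, and it reaches the minimax rate $T^{-2\zeta/\alpha}$ within the space and time bounds of the original algorithm. The lower bound covers nonlinear, adaptive and multi-pass methods. The proofs rely on a pointwise decomposition of the sample error, and on a dimension-free bound for the information carried by adaptive linear measurements.
\end{abstract}

\section{Introduction}
Nonparametric regression asks for a predictor of a real output from an input in $\mR^d$, built from $T$ independent examples. Stochastic gradient descent in a reproducing kernel Hilbert space (RKHS) solves this problem in one pass over the data \cite{ying,dieuleveut}, but the resulting predictor has to remember every input.

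The doubly stochastic algorithm of Dai et al.\ \cite{dai} removes this requirement. It replaces the kernel in each update by a freshly drawn random feature \cite{rahimi}. Features can be regenerated from seeds, so the algorithm stores $O(T)$ numbers and runs in time $O(T^2d)$. Lin and Rosasco \cite{lin} analyzed it for the square loss, under a source condition with exponent $\zeta$ and a capacity condition with exponent $\gamma$. Their main theorem gives an excess risk of order $T^{-2\zeta/(2\zeta+\gamma+1)}\ln T$. This is slower than the rates of exact kernel methods. They left its improvement open, along with the analysis of mini-batches and averaging.

In this paper, we find the best rate that can be obtained from doubly stochastic gradients. First, we prove an error bound without logarithmic factors for the algorithm with batches of samples and of features. Under the assumptions of \cite{lin}, and at the same cost, it improves the exponent whenever $\gamma>0$. For a regression function in the RKHS and no capacity condition, $T^{-1/3}\ln T$ becomes $T^{-1/2}$. If features may be reused, the minimax rate is reached for all $\zeta$ and $\gamma$. Second, we prove that no method using $W$ doubly stochastic gradients has worst-case error of smaller order than $W^{-2\zeta/(2\zeta+\gamma+1)}$, however many samples are available. The two bounds match for all $T$ and $W$. In particular, the exponent of \cite{lin} is optimal when each sample contributes one gradient.

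For the upper bound, we subtract from the pointwise mean squared error a function that accounts for the label noise. What remains satisfies a convolution inequality, which contracts after summation over time. For the lower bound, the difficulty is that a method may learn about an input through its choice of query points. We show that $k$ adaptive, exact linear measurements move the conditional mean of a suitable random vector by $O(\sqrt k)$ in root mean square, in any dimension.

Section \ref{sec:setting} describes the setting and the algorithms. Section \ref{sec:main} states the results and compares them with earlier work. Sections \ref{sec:dec} to \ref{sec:total} prove the upper bounds, and Section \ref{sec:lower} proves the lower bounds.

\section{Learning Setting and Doubly Stochastic Methods}\label{sec:setting}
Let $X\subseteq\mR^d$ be closed, and let $(x_i,y_i)_{i=1}^T$ be an i.i.d.\ sample from a distribution $\rho$ on $X\times\mR$ with $\int y^2d\rho<\infty$. Write $\rho_X$ for the input distribution, $\fr(x)=\mE[y\mid x]$ for the regression function, and $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_\rho=L^2(\rho_X)$. The excess risk of $f$ for the square loss is $\|f-\fr\|_\rho^2$.

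Let $(V,\mu)$ be a probability space and let $(v,x)\mapsto\phi_v(x)$ be measurable. We work with the kernel
\[
K(x,x')=\int_V\phi_v(x)\phi_v(x')\,d\mu(v)
\]
and denote its RKHS by $\mathcal H_K$. The Gaussian kernel has this form \cite{rahimi}, and so does the following one.

\begin{Exa}[Periodic Sobolev kernels]\label{exa}
Let $\rho_X$ be uniform on $[0,1]$, let $(\phi_v)_{v\in\mN}$ be the orthonormal trigonometric basis, and let $\mu(\{v\})\propto v^{-1/\gamma}$ with $0<\gamma<1$. Then $\mathcal H_K$ is the periodic Sobolev space of order $1/(2\gamma)$.
\end{Exa}

The \emph{doubly stochastic gradient} at a function $h$, for sample $i$ and feature $v$, is
\begin{equation}\label{grad}
G(h;i,v)=(h(x_i)-y_i)\,\phi_v(x_i)\,\phi_v .
\end{equation}
Our algorithm has a step-size $\eta$, a sample batch size $m$, a feature batch size $b$, and a pool size $M\in\mN\cup\{\infty\}$. For finite $M$, the \emph{pool} consists of $M$ independent draws from $\mu$, and $\mu_M$ is its empirical measure. We set $\mu_\infty=\mu$, so that $M=\infty$ means that all features are fresh. Given the pool, let the $v_{t,j}$ be i.i.d.\ from $\mu_M$. All these draws are independent of the sample. With $n=\lfloor T/m\rfloor$ and $f_1=0$, define
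\begin{equation}\label{alg}
f_{t+1}=f_t-\eta G_t,\qquad G_t=\frac1{mb}\sum_{i=(t-1)m+1}^{tm}\ \sum_{j=1}^bG(f_t;i,v_{t,j}),\qquad t=1,\dots,n.
\end{equation}
The output is either the last iterate $f_{n+1}$ or the tail average
\[
\bar f=\frac1{\lceil n/2\rceil}\sum_{n/2<t\le n}f_{t+1}.
\]
The choice $m=b=1$, $M=\infty$ is the unregularized algorithm of \cite{lin}. Mini-batches were proposed in \cite{dai}, and other ways to reuse features in \cite{li}.

The iterates involve at most $S=\min(M,bn)$ features. If one feature costs $O(d)$ to evaluate, the algorithm stores $O(S)$ coefficients and takes time $O(T(S+b)d)$. It therefore stays within the original bounds $O(T)$ and $O(T^2d)$ when $m=b$, and also when $b\le M=T$.

For the lower bound we allow a much larger class of methods.

\begin{defn}\label{def}
A doubly stochastic method with budget $(T,W)$ first draws features $v_1,\dots,v_W$ and any auxiliary randomness, independently of the sample. Each $v_l$ has law $\mu$, and their joint law is arbitrary. For $l=1,\dots,W$, the method chooses $i_l\in\{1,\dots,T\}$ and $h_l\in\operatorname{span}\{\phi_v:v\in V\}$, and receives the coefficient $(h_l(x_{i_l})-y_{i_l})\phi_{v_l}(x_{i_l})$ of $G(h_l;i_l,v_l)$. It then outputs some $\hat f\in\mathcal L^2_\rho$. Each choice, and the output, may be any measurable function of the initial draws and the answers received so far.
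\end{defn}

Algorithm \eqref{alg} has budget $(T,bT)$. The definition also includes penalties, momentum, step-sizes adapted to past gradients, multiple passes, and gradient descent on a fixed set of random features.

\paragraph{Notation}
We write $\|\cdot\|_p$ for the norm of $L^p(\rho_X)$, $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the order of self-adjoint operators. We put $(a)_+=\max(a,0)$ and $(f\otimes f)g=\la f,g\ra f$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the threshold $T_0$, depend only on the parameters $\kappa,\zeta,R,\gamma,c_\gamma,\sigma$ introduced below.

\section{Optimal Rates for Doubly Stochastic Learning Algorithms}\label{sec:main}
We list the assumptions, state the upper and lower bounds, and then discuss related work.

\subsection{Assumptions}
\begin{as}\label{as1}
There is $\kappa\ge1$ such that $|\phi_v(x)|\le\kappa$ for all $v$ and $x$.
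\end{as}
The integral operator of $K$ on $\mathcal L^2_\rho$ is then $L=\int\phi_v\otimes\phi_v\,d\mu(v)$. It is positive and has trace at most $\kappa^2$. The source and capacity conditions are expressed through $L$.
\begin{as}\label{as2}
For some $\zeta,R>0$, we have $\fr=L^\zeta g_\rho$ with $\|g_\rho\|_\rho\le R$.
\end{as}
\begin{as}\label{as3}
For some $\gamma\in[0,1]$ and $c_\gamma\ge1$, we have $\tr(L(L+\nu)^{-1})\le c_\gamma\nu^{-\gamma}$ for all $\nu>0$.
\end{as}
These are the conditions used in \cite{lin}; requiring $c_\gamma\ge1$ loses no generality. The case $\zeta=1/2$ means $\fr\in\mathcal H_K$, and $\gamma=1$ is always admissible. We also distinguish two conditions on the conditional variance $s(x)=\operatorname{Var}(y\mid x)$.
\begin{as}\label{as4}
For some $p\in\{1,\infty\}$ and $\sigma>0$, we have $\|s\|_p\le\sigma^2$.
\end{as}
For $p=1$ this already follows from $\int y^2d\rho<\infty$, so $p=1$ is the setting of \cite{lin}. For $p=\infty$ it is the usual bounded variance condition. Put
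\[
\gamma_p=\begin{cases}1,&p=1,\\ \gamma,&p=\infty,\end{cases}\qquad
\alpha=\max(2\zeta+\gamma_p,1),\qquad C_0=32\kappa^2c_\gamma .
\]

\subsection{Main Results}
\begin{thm}\label{thm:upper}
Under Assumptions \ref{as1}--\ref{as4}, let $T=mn$, $m\le b$, and
\begin{equation}\label{cond}
\frac1n\le\eta\le\frac1{4\kappa^2},\qquad \eta^{\gamma+1}n^\gamma\le\frac b{16\kappa^2c_\gamma},\qquad M\ge\kappa^2\eta n .
\end{equation}
a) The tail average of \eqref{alg} satisfies
\begin{equation}\label{bound}
\mE\|\bar f-\fr\|_\rho^2\lesssim(\eta n)^{-2\zeta}+\frac{(\eta n)^{\gamma_p}}T+\frac{(\eta n)^{\gamma+1}}{bT}+\frac1M .
\end{equation}
b) The last iterate $f_{n+1}$ satisfies the same bound with $\gamma_p$ replaced by $1$, provided that
\begin{equation}\label{condlast}
m=b\qquad\text{or}\qquad 8\eta\kappa^2\ln(1+\kappa^2\eta n)\le m .
\end{equation}
\end{thm}

For $m=b=1$ and $M=\infty$, part b) gives $(\eta T)^{-2\zeta}+\eta^{\gamma+1}T^\gamma$. This is \cite[Theorem 3.1]{lin} with the logarithm removed from both the bound and the step-size restriction. The larger gain comes from the factor $1/b$ in \eqref{bound}. We first exploit it with fresh features, using at most $T$ of them.

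\begin{corollary}\label{cor:fresh}
Under Assumptions \ref{as1}--\ref{as4}, let $\beta=\max(2\zeta+\gamma_p,\,2+\gamma-\gamma_p)$ and choose
\[
M=\infty,\qquad m=b=\big\lceil T^{(1+\gamma-\gamma_p)/\beta}\big\rceil,\qquad \eta=\frac{T^{1/\beta}}{C_0n}.
\]
Then $\mE\|\bar f-\fr\|_\rho^2\lesssim T^{-2\zeta/\beta}$ for $T\ge T_0$. For $p=1$ the last iterate obeys the same bound, that is,
\[
\mE\|f_{n+1}-\fr\|_\rho^2\lesssim T^{-\frac{2\zeta}{\max(2\zeta,\gamma)+1}} .
\]
\end{corollary}

Thus batching alone replaces the sum $2\zeta+\gamma$ in the exponent of \cite{lin} by a maximum. For $\zeta=1/2$ and $\gamma=1$, batches of size $\lceil\sqrt T\rceil$ give $T^{-1/2}$, against $T^{-1/3}\ln T$ in \cite[Corollary 3.4]{lin}. The next corollary allows any number of features per sample.

\begin{corollary}\label{cor:all}
Under Assumptions \ref{as1}--\ref{as4}, let $m=1$, $b\in\mN$, $T\le M\le\infty$, and
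\[
\eta=\frac1{C_0T}\min\Big(T^{1/\alpha},\,(bT)^{1/(2\zeta+\gamma+1)}\Big).
\]
Then, for $T\ge T_0$,
\[
\mE\|\bar f-\fr\|_\rho^2\lesssim T^{-2\zeta/\alpha}+(bT)^{-\frac{2\zeta}{2\zeta+\gamma+1}} .
\]
For $p=1$ the last iterate obeys the same bound. In particular, $M=T$ and $b=\lceil T^{1/\alpha}\rceil$ give the rate $T^{-2\zeta/\alpha}$ with $O(T)$ stored coefficients and time $O(T^2d)$.
\end{corollary}

This bound cannot be improved. Fix the parameters in Assumptions \ref{as1}--\ref{as4}, and let
\[
\mathcal R(T,W)=\sup_{X,\rho_X,\phi,\mu}\ \inf_{\hat f}\ \sup_{\rho(\cdot|x)}\ \mE\|\hat f-\fr\|_\rho^2 .
\]
The suprema run over problems that satisfy the assumptions, in any dimension $d$. The infimum runs over the methods of Definition \ref{def}, which may thus depend on $\rho_X$.

\begin{thm}\label{thm:minimax}
For all $\zeta>0$, $\gamma\in[0,1]$, $p\in\{1,\infty\}$ and $T,W\in\mN$,
\[
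\mathcal R(T,W)\asymp T^{-2\zeta/\alpha}+W^{-\frac{2\zeta}{2\zeta+\gamma+1}} .
\]
The first term is a lower bound even for estimators that see the entire sample.
\end{thm}

So the minimax rate $T^{-2\zeta/\alpha}$ needs, and is achieved with, $W\asymp T^{(2\zeta+\gamma+1)/\alpha}$ gradients. Corollary \ref{cor:fresh} attains it without reusing features if $p=1$ and $2\zeta\ge\gamma$, or if $p=\infty$ and $2\zeta+\gamma\ge2$.

The hard kernels behind Theorem \ref{thm:minimax} depend on the budget. For methods with prescribed coefficients, the second term is also unavoidable on fixed kernels such as those of Example \ref{exa}.

\begin{thm}\label{thm:fixed}
Under Assumption \ref{as1}, suppose that $\|\phi_v\|_\rho\ge c_0$ for all $v$, and that the positive eigenvalues of $L$ satisfy $c_1i^{-1/\gamma}\le\ell_i\le c_2i^{-1/\gamma}$, where $c_0,c_1,c_2>0$ and $0<\gamma<1$. Let $y-\fr(x)$ be independent of $x$, with variance $\sigma^2>0$. Take $M=\infty$, and replace the update in \eqref{alg} by $f_{t+1}=-\sum_{k\le t}\eta_{t,k}G_k$ with arbitrary deterministic real numbers $\eta_{t,k}$. Then some $\fr$ satisfying Assumption \ref{as2} has
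\[
\mE\|f_{n+1}-\fr\|_\rho^2\ge c\,(bT)^{-\frac{2\zeta}{2\zeta+\gamma+1}},
\]
where $c>0$ does not depend on $T$, $m$, $b$ or the $\eta_{t,k}$.
\end{thm}

With $m=b=1$, this covers every step-size sequence and penalty studied in \cite{lin}, with or without averaging or momentum.

\paragraph{Discussions}
The closest results are those of \cite{lin}. Theorems \ref{thm:minimax} and \ref{thm:fixed} show that a finer variance estimate, which was suggested there, can only remove the logarithm from their best rate. A better exponent requires more gradients. The analyses in \cite{dai,li} concern convergence to the minimizer of a penalized risk, for more general losses.

For a fixed set of random features, the rate $T^{-2\zeta/(2\zeta+\gamma)}$ is known under conditional moment assumptions. It was proved for ridge regression in \cite{rudi}, for multi-pass stochastic gradients in \cite{carratino}, and for spectral methods with $2\zeta+\gamma>1$ in \cite{nguyen}. Wang \cite{wang} treats heavy tails, and reaches smaller $\zeta$ under an embedding condition that we do not assume. These results hold with high probability and typically need fewer than $T$ features; we make no claim about the smallest pool. However, they pair every sample with every feature. Up to logarithms, one pass of the gradient methods in \cite{carratino,nguyen} uses $T^{(1+\gamma(2\zeta-1))/(2\zeta+\gamma)}$ gradients \eqref{grad} per sample when $1/2\le\zeta\le1$. For $\zeta>1$, the count in \cite{nguyen} is $T^{2\zeta/(2\zeta+\gamma)}$. Theorem \ref{thm:minimax} identifies $T^{1/(2\zeta+\gamma)}$ as necessary and sufficient, which is polynomially smaller when $\zeta>1/2$ and $\gamma>0$. Note that $W$ counts gradients, and does not charge for evaluating $h(x_i)$.

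The first term in Theorem \ref{thm:minimax} is a statistical lower bound of the classical kind \cite{caponnetto,tsybakov}. The second term, and the matching upper bound for all budgets, are new as far as we know. Lower bounds under other restrictions are known for kernel matrix entries \cite{cms} and for partially observed attributes \cite{css,hazan}. Our hard problem resembles the latter setting, but must also withstand the queries $h_l$. Combining the van Trees inequality \cite{gill} with a bound on the trace of the Fisher information follows \cite{barnes}. Our upper bound starts from the martingale decomposition and the trace estimate of \cite{lin}. Tail averaging as a remedy for saturation appears in \cite{mucke}, and convolution equations for the risk of stochastic gradient descent appear in \cite{paquette}.

The horizon need not be known: restarting at times $2^j$ and reporting the last completed run preserves the rates. Our parameters do depend on $\zeta$ and $\gamma$, and our bounds are in expectation. Definition \ref{def} does not cover features drawn from a reweighted or data-dependent distribution.

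\section{Error Decomposition}\label{sec:dec}
Until the proof of Theorem \ref{thm:upper} is complete, we assume its hypotheses and write
\[
\lambda=\frac1{\eta n}\le1,\qquad \delta=\frac{\lambda^{-\gamma-1}}{bT},\qquad\text{so that}\quad\frac\eta m=\frac1{\lambda T}.
\]
Let $\mE'$ denote expectation given the pool, and put
\[
A=\int\phi_v\otimes\phi_v\,d\mu_M,\quad \hK_x=\int\phi_v(x)\phi_v\,d\mu_M,\quad Q=I-\eta A,\quad \hN(\nu)=\tr(A(A+\nu)^{-1}).
\]
Then $\tr A\le\kappa^2$ and $0\preceq Q\preceq I$. We have $\la\hK_x,g\ra=(Ag)(x)$, and the Cauchy--Schwarz inequality gives $\hK_x\otimes\hK_x\preceq\kappa^2A$. Hence, for every bounded operator $F$,
\begin{equation}\label{Kx}
\|F\hK_x\|_\rho^2\le\kappa^2\|FAF^*\|,\qquad \int\|F\hK_x\|_\rho^2\,d\rho_X(x)=\tr(FA^2F^*).
\end{equation}
For $0<a\le\kappa^2$ and $t\in\mN$ we have $\eta t(1-\eta a)^{t-1}\le\eta\sum_{j=0}^{t-1}(1-\eta a)^j\le\min(\eta t,1/a)$. Together with \eqref{Kx}, this gives
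\begin{equation}\label{filter}
\eta\sum_{j=0}^{n-1}Q^j\preceq2(A+\lambda)^{-1},\qquad \eta\|Q^jA\|\le\frac1{j+1},\qquad \eta\sum_{j=0}^{n-1}\|Q^j\hK_x\|_\rho^2\le\kappa^2 .
\end{equation}

Let $r_t=f_t-\fr$ and $\xi_t=Ar_t-G_t$. Given the pool, the $\xi_t$ are martingale differences, and $r_{t+1}=Qr_t+\eta\xi_t$. Therefore
\begin{equation}\label{expand}
r_{t+1}=-Q^t\fr+\eta\sum_{k=1}^tQ^{t-k}\xi_k .
\end{equation}
We keep track of the pointwise error $e_t(x)=\mE'[r_t(x)^2]$.

\begin{lemma}\label{lem:var}
For every bounded operator $F$ that depends only on the pool,
\[
\mE'\|F\xi_t\|_\rho^2\le\frac1m\int(e_t+s)(x)\,\|F\hK_x\|_\rho^2\,d\rho_X(x)+\frac{\kappa^2}b\Big(\|e_t\|_1+\frac{\sigma^2}m\Big)\tr(FAF^*).
\]
\end{lemma}
\begin{proof}
Condition on the pool and on $f_t$. With sums over $i$ running through the $t$-th batch, let $c(v)=m^{-1}\sum_i(f_t(x_i)-y_i)\phi_v(x_i)$, so that $G_t=b^{-1}\sum_jc(v_{t,j})\phi_{v_{t,j}}$. Given also the samples in the batch, $FG_t$ has mean $m^{-1}\sum_i(f_t(x_i)-y_i)F\hK_{x_i}$ and variance at most $b^{-1}\int c(v)^2\|F\phi_v\|_\rho^2\,d\mu_M$. The variance of this mean is at most $m^{-1}\int(r_t^2+s)\|F\hK_x\|_\rho^2\,d\rho_X$. For each $v$, the expectation of $c(v)^2$ over the batch is
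\[
\Big(1-\frac1m\Big)\la r_t,\phi_v\ra^2+\frac1m\int(r_t^2+s)\phi_v^2\,d\rho_X\le\kappa^2\Big(\|r_t\|_\rho^2+\frac{\sigma^2}m\Big).
\]
Since $\int\|F\phi_v\|_\rho^2\,d\mu_M=\tr(FAF^*)$, the law of total variance proves the claim.
\end{proof}

In particular, $\|e_t\|_1<\infty$ by induction. The next proposition splits $e_t$ into a function that is as integrable as $s$ and a remainder that will be small in $L^1$. Define
\[
B_t=\|Q^t\fr\|_\rho^2+\frac{4\kappa^2\sigma^2\hN(\lambda)}{\lambda bT},\qquad
a_j(x)=\frac{\eta^2}m\|Q^j\hK_x\|_\rho^2+\frac{\eta^2\kappa^2}b\tr(Q^{2j}A).
\]

\begin{pro}\label{pro:dec}
There is a function $w\ge0$, depending only on the pool, such that
\begin{equation}\label{w}
\|w\|_1\le\|w\|_p\le\frac{2\eta\kappa^2\sigma^2}m\le\frac{\sigma^2}m,
\end{equation}
and such that $g_t=(e_t-w)_+$ and $u_t=\|g_t\|_1$ satisfy
\begin{equation}\label{volterra}
u_{t+1}\le B_t+\sum_{k=1}^t\int a_{t-k}\,g_k\,d\rho_X,\qquad 0\le t\le n .
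\end{equation}
\end{pro}
\begin{proof}
The function $(Q^j\hK_x)(x')$ is the kernel of the self-adjoint operator $AQ^j$, so it is symmetric. Let $P$ be the integral operator with the symmetric nonnegative kernel
\[
P(x,x')=\frac{\eta^2}m\sum_{j=0}^{n-1}(Q^j\hK_x)(x')^2 .
\]
By \eqref{filter}, its integral in either variable is at most $\eta\kappa^2/m\le1/4$. This bounds the norm of $P$ on $L^1$ and on $L^\infty$. Hence $w=\sum_{i\ge1}P^is$ satisfies \eqref{w} and $w=P(w+s)$.

Fix $t$ and let $S=\{x:e_{t+1}(x)>w(x)\}$, a set that depends only on the pool. By \eqref{expand} and the orthogonality of martingale differences,
\[
\int_Se_{t+1}\,d\rho_X\le\|Q^t\fr\|_\rho^2+\eta^2\sum_{k=1}^t\mE'\|\mathbf 1_SQ^{t-k}\xi_k\|_\rho^2 .
\]
Apply Lemma \ref{lem:var} with $F=\mathbf 1_SQ^{t-k}$, using $e_k\le w+g_k$ and $\|e_k\|_1\le u_k+\sigma^2/m$. The terms that contain $w+s$ add up to at most $\int_SP(w+s)\,d\rho_X=\int_Sw\,d\rho_X$. The terms that contain $g_k$ or $u_k$ add up to at most the sum in \eqref{volterra}. By \eqref{filter}, the remaining terms are at most
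\[
\frac{2\eta^2\kappa^2\sigma^2}{bm}\sum_{j=0}^{n-1}\tr(Q^{2j}A)\le\frac{4\kappa^2\sigma^2\hN(\lambda)}{\lambda bT}.
\]
Subtracting $\int_Sw\,d\rho_X$ gives \eqref{volterra}.
\end{proof}

\section{Estimating the Initial Error}\label{sec:init}
We now estimate the quantities that depend only on the pool. Since the pool is i.i.d., every fixed $g\in\mathcal L_\rho^2$ satisfies
\begin{equation}\label{mc}
\mE\|(A-L)g\|_\rho^2\le\frac1M\int\la\phi_v,g\ra^2\|\phi_v\|_\rho^2\,d\mu\le\frac{\kappa^2}M\la g,Lg\ra .
\end{equation}
Also, Assumption \ref{as2} gives
\begin{equation}\label{source}
\lambda\la\fr,(L+\lambda)^{-1}\fr\ra\le R^2\sup_{0\le a\le\kappa^2}\frac{\lambda a^{2\zeta}}{a+\lambda}\lesssim\lambda^{2\zeta}+\lambda .
\end{equation}

The effective dimension of the pool can be unusually large, and on that event the iteration can be unstable. The following lemma will let us integrate over such events. Put $D=\lambda\la\fr,(A+\lambda)^{-1}\fr\ra$.

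\begin{lemma}\label{lem:pool}
There is a random variable $Z\ge0$, depending only on the pool, such that
\begin{gather}
\hN(\nu)\le2c_\gamma\lambda^{-\gamma}(1+Z\lambda/\nu)\quad\text{for all }\nu>0,\label{Nhat}\\
\mE\big[e^{3Z}(D+\delta)\big]\lesssim\lambda^{2\zeta}+\lambda+\delta .\label{tilt}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projection of $L$ for $[\lambda,\infty)$. Assumption \ref{as3} gives $\operatorname{rank}\Pi\le2c_\gamma\lambda^{-\gamma}$ and $\tr((I-\Pi)L)\le2c_\gamma\lambda^{1-\gamma}$. Define
\[
z(v)=\frac{\|(I-\Pi)\phi_v\|_\rho^2}{2c_\gamma\lambda^{1-\gamma}},\qquad Z=\int z\,d\mu_M .
\]
Then \eqref{Nhat} follows from $\hN(\nu)\le\operatorname{rank}\Pi+\nu^{-1}\tr((I-\Pi)A)$. Moreover $\int z\,d\mu\le1$, so for $M=\infty$ the bound \eqref{tilt} follows from \eqref{source}.

Let $M<\infty$. By \eqref{cond}, $z\le\kappa^2/(2\lambda)\le M/2$. Let $c=\int e^{3z/M}d\mu$. On $[0,3/2]$ we have $e^t\le\min(5,1+3t)$, so $c\le5$ and $c^M\le e^9$. Define the probability measure $d\tilde\mu=c^{-1}e^{3z/M}d\mu$, and let $\tilde\mE$ denote expectation for a pool drawn from $\tilde\mu$. Then
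\[
\mE\big[e^{3Z}(D+\delta)\big]=c^M(\tilde\mE D+\delta),\qquad \tilde L:=\int\phi_v\otimes\phi_v\,d\tilde\mu\succeq L/5 .
\]
For any bounded positive operator $H$, the minimum over $g$ of $\|\fr-Hg\|_\rho^2+\lambda\la g,Hg\ra$ equals $\lambda\la\fr,(H+\lambda)^{-1}\fr\ra$, and it is attained at $(H+\lambda)^{-1}\fr$. Take $g=(\tilde L+\lambda)^{-1}\fr$. We use this fact for $H=A$, then \eqref{mc} for $\tilde\mu$, and then the same fact for $H=\tilde L$. Since $\kappa^2/M\le\lambda$, we obtain
\begin{align*}
\tilde\mE D&\le\|\fr-\tilde Lg\|_\rho^2+\Big(\lambda+\frac{\kappa^2}M\Big)\la g,\tilde Lg\ra\\
&\le2\lambda\la\fr,(\tilde L+\lambda)^{-1}\fr\ra\le10\lambda\la\fr,(L+\lambda)^{-1}\fr\ra .
\end{align*}
Now \eqref{source} gives \eqref{tilt}.
\end{proof}

\begin{pro}\label{pro:init}
For $n/2\le t\le n$, we have $\mE\|Q^t\fr\|_\rho^2\lesssim\lambda^{2\zeta}+1/M$.
\end{pro}
\begin{proof}
Suppose first that $\zeta\le1$, and let $g=(L+\lambda)^{-1}\fr$. Then $\lambda\|g\|_\rho\le R\lambda^\zeta$ and $\fr=(A+\lambda)g+(L-A)g$. By \eqref{filter}, $\|Q^t(A+\lambda)\|\le3\lambda$, so
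\[
\|Q^t\fr\|_\rho\le3R\lambda^\zeta+\|(A-L)g\|_\rho .
\]
Since $\la g,Lg\ra\le\la\fr,(L+\lambda)^{-1}\fr\ra$, the bounds \eqref{mc} and \eqref{source} give $\mE\|(A-L)g\|_\rho^2\lesssim(\lambda^{2\zeta}+\lambda)/(\lambda M)$. The claim follows because $\lambda M\ge1$.

Now let $\zeta>1$. We use the telescoping identity
\[
Q^t\fr=(I-\eta L)^t\fr+\eta\sum_{j=0}^{t-1}Q^{t-1-j}(L-A)(I-\eta L)^j\fr .
\]
For $a\in\{\zeta,\zeta+1/2\}$ we have $\|L^a(I-\eta L)^j\|\le\sup_{0\le\ell\le\kappa^2}\ell^ae^{-\eta j\ell}\lesssim(1+\eta j)^{-a}$. Minkowski's inequality and \eqref{mc} then give
\[
\big(\mE\|Q^t\fr\|_\rho^2\big)^{1/2}\lesssim\lambda^\zeta+\frac\eta{\sqrt M}\sum_{j\ge0}(1+\eta j)^{-3/2}\le\lambda^\zeta+\frac3{\sqrt M}.\qedhere
\]
\end{proof}

\section{Bounding the Sample Error}\label{sec:sample}
We next solve \eqref{volterra}. Let $B=\sum_{t=0}^nB_t$. The sequence $B_t$ is nonincreasing, so $B\le2\sum_{t<n}B_t$, and \eqref{filter} and \eqref{Nhat} give
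\begin{equation}\label{B}
B/n\lesssim D+(1+Z)\delta\le e^Z(D+\delta).
\end{equation}
For the last iterate we also use the nonincreasing sequence
\[
\bar a_j=\frac{\eta^2\kappa^2}m\|Q^{2j}A\|+\frac{\eta^2\kappa^2}b\tr(Q^{2j}A),
\]
which satisfies $a_j(x)\le\bar a_j$ by \eqref{Kx}.

\begin{lemma}\label{lem:stable}
We have $\sum_{t=1}^{n+1}u_t\le2e^{1+Z}B$. Under \eqref{condlast}, we also have
\[
\max_{t\le n+1}tu_t\le4e^{1+Z}B,\qquad \sum_{j=0}^{n-1}\bar a_j\le\frac{e^{1+Z}}2 .
\]
\end{lemma}
\begin{proof}
Let $\nu=(1+Z)\lambda$ and $q=1/(1+\eta\nu)$. Then $q^{-n}\le e^{1+Z}$, and $\hN(\nu)\le4c_\gamma\lambda^{-\gamma}$ by \eqref{Nhat}. Summing a geometric series gives $\eta\sum_{j\ge0}q^{j+1}Q^j=(A+\nu)^{-1}$. Hence, by \eqref{cond},
\begin{equation}\label{quarter}
\frac{\eta^2\kappa^2}b\sum_{j=0}^{n-1}q^{j+1}\tr(Q^{2j}A)\le\frac{\eta\kappa^2\hN(\nu)}b\le\frac14 .
\end{equation}
Together with the last bound in \eqref{filter}, this shows that $\sum_{j<n}q^{j+1}a_j(x)\le1/2$ for every $x$. Put $U_t=q^{t-1}u_t$. Multiplying \eqref{volterra} by $q^t$ and summing over $0\le t\le n$, we get $\sum_{t=1}^{n+1}U_t\le B+\frac12\sum_{t=1}^{n}U_t$. Thus $\sum_tU_t\le2B$, which proves the first claim.

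Assume \eqref{condlast}, and put $\tilde a_j=q^{j+1}\bar a_j$. We claim that $\sum_{j<n}\tilde a_j\le1/2$. If $m=b$, the first term of $\bar a_j$ is at most the second, and \eqref{quarter} suffices. Otherwise, we use
\[
\eta\|Q^{2j}A\|\le\min\Big(\eta\kappa^2,\frac1{j+1}\Big)\le\frac2{j+1+(\eta\kappa^2)^{-1}} .
\]
The first terms then sum to at most $2\eta\kappa^2m^{-1}\ln(1+\kappa^2\eta n)\le1/4$. This proves the claim, and with it the bound on $\sum_j\bar a_j$.

By monotonicity, $(j+1)\tilde a_j\le1/2$ and $(t+1)B_t\le B$. Multiply the inequality $U_{t+1}\le B_t+\sum_{k\le t}\tilde a_{t-k}U_k$ by $t+1=(t-k+1)+k$. This gives
\[
(t+1)U_{t+1}\le B+\frac12\sum_kU_k+\frac12\max_kkU_k\le2B+\frac12\max_kkU_k .
\]
Hence $\max_ttU_t\le4B$.
\end{proof}

\begin{pro}\label{pro:sample}
We have
\begin{equation}\label{sampleavg}
\frac1{n^2}\sum_{k=1}^n\mE\|(A+\lambda)^{-1}\xi_k\|_\rho^2\lesssim\lambda^{2\zeta}+\frac{\lambda^{-\gamma_p}}T+\delta .
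\end{equation}
Under \eqref{condlast}, we also have
\begin{equation}\label{samplelast}
\mE\sum_{k=1}^n\bar a_{n-k}u_k\lesssim\lambda^{2\zeta}+\frac1{\lambda T}+\delta .
\end{equation}
\end{pro}
\begin{proof}
Let $F=(A+\lambda)^{-1}$. By \eqref{Kx} and \eqref{Nhat},
\[
\|F\hK_x\|_\rho^2\le\frac{\kappa^2}\lambda,\qquad \int\|F\hK_x\|_\rho^2\,d\rho_X+\lambda\tr(FAF)=\hN(\lambda)\lesssim e^Z\lambda^{-\gamma}.
\]
Using the first bound for $p=1$ and the second for $p=\infty$, we find from \eqref{w} that $\int(w+s)\|F\hK_x\|_\rho^2\,d\rho_X\lesssim e^Z\lambda^{-\gamma_p}$. Lemma \ref{lem:var} and $e_k\le w+g_k$ now give
\[
\frac1{n^2}\sum_{k=1}^n\mE'\|F\xi_k\|_\rho^2\lesssim e^Z\Big(\frac{\lambda^{-\gamma_p}}T+\delta+\frac\epsilon n\sum_{k=1}^nu_k\Big),\qquad \epsilon=\frac\eta m+\frac{\eta\lambda^{-\gamma}}b .
\]
The proof of Lemma \ref{lem:pool} shows that $\mE e^{3Z}\le e^9$, which handles the first two terms. By Lemma \ref{lem:stable}, \eqref{B} and \eqref{tilt}, the last term has expectation $\lesssim\epsilon(\lambda^{2\zeta}+\lambda+\delta)$. Here $\epsilon\le1$ by \eqref{cond}, and $\epsilon\lambda\le2\lambda^{-\gamma}/T$ because $m\le b$. This proves \eqref{sampleavg}.

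For \eqref{samplelast}, write $n+1=(n-k+1)+k$ and use $(j+1)\bar a_j\le\sum_{i<n}\bar a_i$. We get
\[
\sum_{k=1}^n\bar a_{n-k}u_k\le\frac1{n+1}\Big(\sum_{j<n}\bar a_j\Big)\Big(\sum_ku_k+\max_kku_k\Big).
\]
Besides the bound of Lemma \ref{lem:stable}, we have $\sum_{j<n}\bar a_j\le2n\eta^2\kappa^4/m=2\kappa^4/(\lambda^2T)$. So by Lemma \ref{lem:stable} and \eqref{B}, the right-hand side is
\[
\lesssim\min\Big(1,\frac1{\lambda^2T}\Big)e^{3Z}(D+\delta).
\]
Taking expectations and using \eqref{tilt} proves \eqref{samplelast}.
\end{proof}

\section{Deriving the Total Error}\label{sec:total}
\subsection{General Parameters}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Averaging \eqref{expand} gives
\[
\bar f-\fr=-\frac1{\lceil n/2\rceil}\sum_{n/2<t\le n}Q^t\fr+\sum_{k=1}^nF_k\xi_k,\qquad F_k=\frac\eta{\lceil n/2\rceil}\sum_{n/2<t\le n,\ t\ge k}Q^{t-k}.
\]
Proposition \ref{pro:init} and convexity bound the first part. The operator $F_k$ is a polynomial in $A$, and $0\preceq F_k\preceq4n^{-1}(A+\lambda)^{-1}$ by \eqref{filter}. By orthogonality, the expected squared norm of the second part is at most $16$ times the left-hand side of \eqref{sampleavg}. This proves a).

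For b), Proposition \ref{pro:dec} gives
\[
\mE'\|r_{n+1}\|_\rho^2\le\|w\|_1+u_{n+1}\le\frac{2\kappa^2\sigma^2}{\lambda T}+B_n+\sum_{k=1}^n\bar a_{n-k}u_k .
\]
By Proposition \ref{pro:init}, \eqref{Nhat} and $\mE Z\le1$, we have $\mE B_n\lesssim\lambda^{2\zeta}+1/M+\delta$. The last sum is bounded by \eqref{samplelast}.
\end{proof}

\subsection{The Case $m=b$, $M=\infty$}
\begin{proof}[Proof of Corollary \ref{cor:fresh}]
Since $m\le T$, the algorithm uses $mn\ge T/2$ samples. We have $\lambda=1/(\eta n)=C_0T^{-1/\beta}$, which is at most $1$ for $T\ge T_0$. From $\beta\ge2+\gamma-\gamma_p\ge1+\gamma$ we get
\[
\eta\le\frac{2m}{\lambda T}\le\frac4{C_0}T^{(2+\gamma-\gamma_p)/\beta-1}\le\frac4{C_0},\qquad
\frac{\eta^{\gamma+1}n^\gamma}b\le\frac{2\lambda^{-\gamma-1}}T\le\frac2{C_0}.
\]
So \eqref{cond} and \eqref{condlast} hold. The second and third terms of \eqref{bound} are both $\lesssim T^{\gamma_p/\beta-1}\le T^{-2\zeta/\beta}$, and the result follows.
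\end{proof}

\subsection{The Case $m=1$, $M\ge T$}
\begin{proof}[Proof of Corollary \ref{cor:all}]
Here $n=T$ and $\lambda=C_0\max(T^{-1/\alpha},(bT)^{-1/(2\zeta+\gamma+1)})$. This is at most $1$ for $T\ge T_0$, uniformly in $b$. Since $\alpha\ge1$, we have $\eta\le1/C_0$ and $\kappa^2\eta n\le T\le M$. Also
\[
\frac{\eta^{\gamma+1}n^\gamma}b=\frac{\lambda^{-\gamma-1}}{bT}\le\frac1{C_0}(bT)^{-\frac{2\zeta}{2\zeta+\gamma+1}} .
\]
This verifies \eqref{cond} and bounds the third term of \eqref{bound}. The second and fourth terms are at most $T^{\gamma_p/\alpha-1}\le T^{-2\zeta/\alpha}$. If $p=1$, then $\eta\le T^{-2\zeta/(2\zeta+1)}$, so \eqref{condlast} holds for $T\ge T_0$. Finally, $b\ge T^{1/\alpha}$ implies $bT\ge T^{(2\zeta+\gamma+1)/\alpha}$, which gives the last assertion.
\end{proof}

\section{Deriving the Lower Bounds}\label{sec:lower}
\subsection{Adaptive Linear Measurements}
We use two classical inequalities. The first is the variance inequality of Brascamp and Lieb \cite{bl}. If a probability density on an open convex subset of a Euclidean space has the form $e^{-\Phi}$ with $\nabla^2\Phi\succeq cI$ and $c>0$, then every linear form of unit norm has variance at most $1/c$.

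The second is the geometric Brascamp--Lieb inequality, due to Ball \cite{ball}. If unit vectors $\omega_j$ in a Euclidean space and weights $c_j>0$ satisfy $\sum_jc_j\,\omega_j\otimes\omega_j=I$, then
\[
\int\prod_jg_j(\la\omega_j,z\ra)^{c_j}dz\le\prod_j\Big(\int_\mR g_j\Big)^{c_j}
\]
for all integrable $g_j\ge0$. Let $H$ be an affine subspace of some $\mR^{d'}$, and let $c_j\in[0,1]$ be the squared length of the projection of the $j$-th coordinate vector onto the direction space of $H$. Taking the normalized projections as the $\omega_j$ and changing variables gives
\begin{equation}\label{ball}
\int_H\prod_{j:\,c_j>0}g_j(\mathbf x_j)^{c_j}\,d\mathbf x\le\prod_{j:\,c_j>0}\Big(c_j^{-1/2}\int_\mR g_j\Big)^{c_j}.
\end{equation}
Here $H$ carries its Euclidean volume, which is a unit mass if $H$ is a point.

Let $\chi(t)=\cos^2(\pi t/2)\mathbf 1_{[-1,1]}(t)$. This is a symmetric probability density, and
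\begin{equation}\label{chi}
\chi\le1,\qquad (-\ln\chi)''\ge\frac{\pi^2}2\ \text{ on }(-1,1),\qquad \int_{-1}^1\frac{(\chi')^2}\chi=\pi^2,\qquad \int e^{at}\chi(t)\,dt\le e^{a^2/2}.
\end{equation}

\begin{lemma}\label{lem:meas}
Let $x_1,\dots,x_T\in\mR^N$ have i.i.d.\ coordinates with density $\chi$. Suppose that $k$ measurements $\la\vartheta_l,x_{i_l}\ra$, $l=1,\dots,k$, are made, where $(i_l,\vartheta_l)$ is a measurable function of the earlier results. Let $\mathcal F$ be generated by all the results. Then, for any fixed $\psi_1,\dots,\psi_T\in[-1,1]$,
\[
\mE\,\Big|\mE\Big[\sum_{i=1}^T\psi_ix_i\,\Big|\,\mathcal F\Big]\Big|^2\le4k .
\]
\end{lemma}
\begin{proof}
Stack the vectors into $\mathbf x\in\mR^{NT}$, whose density is $\Omega(\mathbf x)=\prod_j\chi(\mathbf x_j)$. Let $H_l$ be the affine subspace on which the first $l$ chosen functionals take their observed values. Every point of $H_l$ would have led to the same choices and results. Put $J_l=\int_{H_l}\Omega$, so that $J_0=1$.

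We show by induction that, given the first $l$ results, $\mathbf x$ has density $\Omega/J_l$ on $H_l$. The $l$-th functional is determined by the earlier results. If it is constant on $H_{l-1}$, nothing changes. Otherwise, observing it is the same as observing the coordinate $S_l$ of $\mathbf x$ along a unit vector parallel to $H_{l-1}$. Fubini's theorem then gives the claim, and shows that the conditional density of $S_l$ at its observed value is $J_l/J_{l-1}$.

In the second case, the conditional expectation of $\ln(J_{l-1}/J_l)$ is the differential entropy of the conditional law of $S_l$. By the variance inequality on $H_{l-1}$ and \eqref{chi}, this law has variance at most $2/\pi^2$. Gaussians maximize entropy for a given variance, so the entropy is at most $\frac12\ln(4e/\pi)<1$. Summing over $l$ gives
\begin{equation}\label{entropy}
\mE\ln(1/J_k)\le k .
\end{equation}

Let $\bar{\mathbf x}=\mE[\mathbf x\mid\mathcal F]$, and let $c_j$ be the weights in \eqref{ball} for $H=H_k$. The sum $\sum_j(1-c_j)$ is the codimension of $H_k$, so it is at most $k$. We apply in turn Jensen's inequality, the bound $\chi\le1$, the inequality \eqref{ball} with \eqref{chi}, and $c\ln(1/c)\le1-c$. This gives
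\begin{align*}
J_k\exp\Big(\sum_jc_j\bar{\mathbf x}_j^2\Big)
&\le\int_{H_k}\Omega(\mathbf x)\exp\Big(\sum_jc_j\bar{\mathbf x}_j\mathbf x_j\Big)d\mathbf x
\le\int_{H_k}\prod_{j:\,c_j>0}\big(\chi(\mathbf x_j)e^{\bar{\mathbf x}_j\mathbf x_j}\big)^{c_j}d\mathbf x\\
&\le\prod_{j:\,c_j>0}\big(c_j^{-1/2}e^{\bar{\mathbf x}_j^2/2}\big)^{c_j}
\le\exp\Big(\frac k2+\frac12\sum_jc_j\bar{\mathbf x}_j^2\Big).
\end{align*}
Thus $\sum_jc_j\bar{\mathbf x}_j^2\le k+2\ln(1/J_k)$. Since $|\bar{\mathbf x}_j|\le1$, we also have $\sum_j(1-c_j)\bar{\mathbf x}_j^2\le k$. With \eqref{entropy}, it follows that $\mE|\bar{\mathbf x}|^2\le4k$.

Finally, $H_l$ is a product of $T$ affine subspaces of $\mR^N$, so the $x_i$ remain conditionally independent. The $l$-th measurement therefore changes only the conditional mean of $x_{i_l}$, say by $\Delta_l$. All means are initially zero, and martingale increments are orthogonal. Hence the quantity to be bounded equals
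\[
\sum_{l=1}^k\mE\big[\psi_{i_l}^2|\Delta_l|^2\big]\le\sum_{l=1}^k\mE|\Delta_l|^2=\mE|\bar{\mathbf x}|^2\le4k.\qedhere
\]
\end{proof}

\subsection{Arbitrary Doubly Stochastic Methods}
Both hard problems use a number $q\in(0,1]$ and $N=\lfloor q^{-\gamma}\rfloor$, so that $q^{-\gamma}/2\le N\le1/q$. In both, $L$ has a single nonzero eigenvalue $\ell\le q$, of multiplicity $N$. Assumption \ref{as3} then holds, because
\begin{equation}\label{cap}
\frac{N\ell}{\ell+\nu}\le N(\ell/\nu)^\gamma\le\nu^{-\gamma}.
\end{equation}

\begin{pro}\label{pro:oracle}
For all $T$ and $W$, we have $\mathcal R(T,W)\gtrsim W^{-2\zeta/(2\zeta+\gamma+1)}$.
\end{pro}
\begin{proof}
Let $q=W^{-1/(2\zeta+\gamma+1)}$. Take $X=[-1,1]^N$ with i.i.d.\ coordinates of density $\chi$, and put $\tau=\int t^2\chi(t)\,dt$. Let $V=\{0,\dots,N\}$. For $v\ge1$, let $\phi_v(x)$ be the $v$-th coordinate of $x$, and let $\mu(\{v\})=q$. The remaining mass goes to $\phi_0=0$. Then $L$ equals $\tau qI$ on the linear functions and vanishes on their orthogonal complement. So Assumptions \ref{as1} and \ref{as3} hold.

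Define $a>0$ by $\tau Na^2=R^2(\tau q)^{2\zeta}$. For $\theta\in[-a,a]^N$, let $y=\la\theta,x\ra+\varepsilon$, where $\varepsilon$ is independent of $x$ and has the logistic density $(2\sigma)^{-1}\cosh^{-2}(\varepsilon/\sigma)$. Its variance is $\pi^2\sigma^2/12<\sigma^2$. Thus Assumptions \ref{as2} and \ref{as4} hold too. We draw the coordinates of $\theta$ independently from the density $\chi(\cdot/a)/a$, and call the joint density $\Lambda$.

Fix a method. Project its output onto the linear functions and clip the coefficients to $[-a,a]$. This gives a bounded estimator $\hat\theta$ with $\|\hat f-\fr\|_\rho^2\ge\tau|\hat\theta-\theta|^2$. It is a function of the sample and the initial draws only. As in the proof of the van Trees inequality, we integrate by parts in each coordinate of $\theta$ against the joint density of $\theta$ and the sample. There are no boundary terms, since $\chi(\pm1)=0$. We obtain
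\begin{equation}\label{vt}
N=\mE\Big\la\hat\theta-\theta,\ \frac2\sigma\sum_{i=1}^T\tanh(\varepsilon_i/\sigma)\,x_i+\nabla\ln\Lambda(\theta)\Big\ra .
\end{equation}

Now condition on $\theta$, on $\varepsilon_1,\dots,\varepsilon_T$ and on the initial draws. This does not change the law of the inputs. A call with $v_l=0$ returns zero. For any other call, $h_l=\la\vartheta_l,\cdot\ra$ is linear, and the answer is determined by two measurements of $x_{i_l}$, namely its $v_l$-th coordinate and $\la\vartheta_l-\theta,x_{i_l}\ra$. So Lemma \ref{lem:meas} applies conditionally, with $\psi_i=\tanh(\varepsilon_i/\sigma)$ and $k=2\,\#\{l:v_l\ne0\}$. Since each $v_l$ has law $\mu$, we have $\mE k=2WNq$.

The vector $\hat\theta-\theta$ is determined by the conditioning variables and these measurements. We may therefore replace the sum in \eqref{vt} by its conditional expectation given them. By \eqref{chi}, $\mE|\nabla\ln\Lambda(\theta)|^2=\pi^2N/a^2$. The Cauchy--Schwarz inequality and Lemma \ref{lem:meas} give
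\[
N^2\le\mE|\hat\theta-\theta|^2\,\Big(\frac{64WNq}{\sigma^2}+\frac{2\pi^2N}{a^2}\Big).
\]
Since $Wq/N\le2Wq^{\gamma+1}=2q^{-2\zeta}$, we conclude that
\[
\mE\|\hat f-\fr\|_\rho^2\ge\Big(\frac{128}{\tau\sigma^2}+\frac{2\pi^2}{R^2\tau^{2\zeta}}\Big)^{-1}q^{2\zeta}.
\]
The supremum over $\theta$ is at least this average.
\end{proof}

The sample size gives the other obstruction. It follows from Assouad's method, and we include the proof in the appendix.

\begin{lemma}\label{lem:assouad}
For every $T$ there are $X,\rho_X,\phi,\mu$ satisfying Assumptions \ref{as1} and \ref{as3} for which every estimator based on $T$ samples has worst-case risk $\gtrsim T^{-2\zeta/\alpha}$ under Assumptions \ref{as2} and \ref{as4}.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The lower bound follows from Proposition \ref{pro:oracle} and Lemma \ref{lem:assouad}. For the upper bound, let $T'=\min(T,W)$ and $b=\lfloor W/T'\rfloor$, so that $W/2\le bT'\le W$. If $T'\ge T_0$, we apply Corollary \ref{cor:all} to $T'$ samples and use $\alpha\le2\zeta+\gamma+1$. If $T'<T_0$, the claimed rate is bounded below by a constant, and $\hat f=0$ suffices.
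\end{proof}

\subsection{Prescribed Coefficients and a Fixed Kernel}
\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The variables $\xi_k=L(f_k-\fr)-G_k$ are again martingale differences, and $f_{t+1}=\sum_{k\le t}\eta_{t,k}(L\fr+\xi_k-Lf_k)$. By induction, there are polynomials $P_k$, depending only on the coefficients $\eta_{t,k}$, such that
\[
f_{n+1}=\sum_{k=1}^nP_k(L)(L\fr+\xi_k).
\]
Let $\varphi_i$ be orthonormal eigenfunctions for the $\ell_i$, and put $\Psi_i=\ell_i\sum_kP_k(\ell_i)$. By orthogonality,
\begin{equation}\label{bv}
\mE\|f_{n+1}-\fr\|_\rho^2\ge\sum_i(1-\Psi_i)^2\la\fr,\varphi_i\ra^2+\sum_{i,k}P_k(\ell_i)^2\,\mE\la\xi_k,\varphi_i\ra^2 .
\end{equation}
Let $A_k=b^{-1}\sum_j\phi_{v_{k,j}}\otimes\phi_{v_{k,j}}$. Condition on the past and on the inputs and features of step $k$, and keep only the variance due to the labels. This gives
\[
\mE\la\xi_k,\varphi_i\ra^2\ge\frac{\sigma^2}m\,\mE\|A_k\varphi_i\|_\rho^2\ge\frac{\sigma^2}{mb}\int\|\phi_v\|_\rho^2\la\phi_v,\varphi_i\ra^2d\mu\ge\frac{\sigma^2c_0^2\ell_i}{mb}.
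\]
Since $\sum_kP_k(\ell_i)^2\ge\Psi_i^2/(n\ell_i^2)$, the second sum in \eqref{bv} is at least $\sigma^2c_0^2(bT)^{-1}\sum_i\Psi_i^2/\ell_i$.

Let $N=\lceil(bT)^{\gamma/(2\zeta+\gamma+1)}\rceil$. If $\Psi_i<1/2$ for some $i\le N$, take $\fr=R\ell_i^\zeta\varphi_i$. The first sum in \eqref{bv} is then at least $R^2c_1^{2\zeta}N^{-2\zeta/\gamma}/4$. Otherwise, for every $\fr$, the second sum is at least a constant times $N^{1+1/\gamma}/(bT)$. Both quantities have the required order.
\end{proof}

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:assouad}]
Let $q=(2T)^{-1/\alpha}$, $N=\lfloor q^{-\gamma}\rfloor$ and $X=\{0,\dots,N\}$, with $\rho_X(\{i\})=q$ for $i\ge1$. Let $v$ be uniform on $\{-1,1\}^N$, and put $\phi_v(i)=v_i$ and $\phi_v(0)=0$. Then $L$ is multiplication by $q\mathbf 1_{\{1,\dots,N\}}$, and Assumptions \ref{as1} and \ref{as3} hold by \eqref{cap}.

Define $a>0$ by $Nqa^2=\min(R^2,\sigma^2)q^{2\zeta}$, and put $s_0=\sigma^2(Nq)^{-1/p}$, where $1/\infty=0$. For $\theta\in\{-1,1\}^N$, let $y$ be Gaussian with mean $a\theta_i$ and variance $s_0$ when $x=i\ge1$, and let $y=0$ when $x=0$. Assumptions \ref{as2} and \ref{as4} hold. Since $\gamma_p=\gamma+(1-\gamma)/p$,
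\[
\frac{qa^2}{2s_0}\le\frac{q^{2\zeta}(Nq)^{1/p}}{2N}\le q^{2\zeta+\gamma_p}.
\]
If two sign vectors differ in one coordinate, the laws of a single sample have Hellinger affinity
\[
1-q\big(1-e^{-a^2/(2s_0)}\big)\ge1-\min(q,q^{2\zeta+\gamma_p})=1-\frac1{2T}.
\]
The laws $P_+$ and $P_-$ of the whole sample thus have affinity at least $1/2$. By the Cauchy--Schwarz inequality, $\int\min(dP_+,dP_-)$ is at least half the squared affinity, hence at least $1/8$. Since $(t-a)^2+(t+a)^2\ge2a^2$ for all $t$, averaging over uniform $\theta$ gives $\mE(\hat f(i)-a\theta_i)^2\ge a^2/8$ for each $i\ge1$. The average risk is therefore at least $Nqa^2/8\gtrsim T^{-2\zeta/\alpha}$.
\end{proof}

\end{document}
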